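# The Asymptotic Performance of the FastICA Algorithms for Long-Memory Linear Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deflationary and symmetric FastICA when the sources are linear processes with all moments finite and correlations decaying like $k^{-D}$, $D<1/2$. The nonlinearity is smooth, odd and non-degenerate, and the algorithms are started near the solution. The preprocessing then decides the rate of convergence. The error is of order $N^{-D/2}$ under theoretical centering when $\mathbb E[g(s_i)]\neq0$, and of order $N^{-D}$ under empirical centering and whitening. In the latter case the leading error of deflation does not depend on the nonlinearity, and its *last* output converges at a strictly faster rate than all the others. A cumulant refinement restores the rate $N^{-1/2}$ without knowing $D$ and without using the time order of the samples. Unequal memory exponents are also treated.

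**Keywords:** Independent component analysis, FastICA, long memory, data centering, data whitening, deflation, non-central limit theorem.

## 1 Introduction

Wei [1] compared two variants of FastICA under four ways of standardizing the data. For independent samples, these choices and the order of extraction affect only the constant in front of $N^{-1/2}$. We ask whether they can affect the rate itself when the samples are strongly correlated.

Vectors and matrices are written in boldface, and $\mathbf e_i$ is the $i$th coordinate vector. The symbol $\widehat{\mathbb E}$ denotes the average over $t=1,\dots,N$, and $\Rightarrow$ denotes convergence in law as $N\to\infty$. We use the usual multi-index notation. A function is called *smooth* if it is $C^\infty$ and it and all its derivatives have polynomial growth.

### 1.1 ICA Data Model

For fixed $d\ge2$ and an invertible $\mathbf H\in\mathbb R^{d\times d}$, we observe

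$$\mathbf y(t)=\mathbb E[\mathbf y]+\mathbf H\mathbf s(t),\qquad s_i(t)=\sum_{k\ge0}a_i(k)\,\xi_i(t-k),\qquad t=1,\dots,N,$$

under the following assumptions.

1. The $\xi_i(t)$ are independent, and their law depends only on $i$. They have mean zero, unit variance and finite moments of all orders.
2. We have $\sum_k a_i(k)^2=1$ and $k^{(1+D_i)/2}a_i(k)\to c_i$, for some $D_i\in(0,1)$ and $c_i\ge0$.

Put $\ell_i=c_i^2\,\mathrm B\big(\frac{1-D_i}{2},D_i\big)$, where $\mathrm B$ is the beta function. If $c_i>0$, the autocovariance of $s_i$ is equivalent to $\ell_ik^{-D_i}$. A source with independent samples satisfies the assumptions with $c_i=0$ and any $D_i$. We write

$$D_*=\min_iD_i,\qquad D_{ij}=D_i+D_j,\qquad \nu\cdot D=\sum_i\nu_iD_i .$$

### 1.2 Data Preprocessing

The standardized signal is $\mathbf x(t)=\mathbf C^{-1/2}\mathbf H\mathbf z(t)$, with $\mathbf C=\mathbf H(\mathbf I+\mathbf S)\mathbf H^{\mathsf T}$. Let $\bar{\mathbf s}=\widehat{\mathbb E}[\mathbf s]$ and $\mathbf K=\widehat{\mathbb E}[\mathbf z\mathbf z^{\mathsf T}]-\mathbf I$. The four scenarios of [1] are then as follows.

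| Scenario | Whitening | Centering | $\mathbf S$ | $\mathbf z$ |
|---|---|---|---|---|
| 1 | theoretical | theoretical | $\mathbf 0$ | $\mathbf s$ |
| 2 | theoretical | empirical | $\mathbf 0$ | $\mathbf s-\bar{\mathbf s}$ |
| 3 | empirical | theoretical | $\mathbf K$ | $\mathbf s$ |
| 4 | empirical | empirical | $\mathbf K$ | $\mathbf s-\bar{\mathbf s}$ |

### 1.3 Variants of the FastICA Algorithm

Let $g$ be smooth and odd, for instance $u^3$, $\tanh u$ or $ue^{-u^2/2}$. Both variants [2] are built on the map

$$\widehat T(\mathbf w)=\widehat{\mathbb E}\big[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf w-g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x\big].$$

**The Deflationary FastICA Algorithm.** For $p=1,\dots,d$ in turn, repeat the following until convergence: apply $\widehat T$ to $\mathbf w_p$, project onto the orthogonal complement of $\mathbf w_1,\dots,\mathbf w_{p-1}$, and normalize.

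**The Symmetric FastICA Algorithm.** Repeat the following until convergence: apply $\widehat T$ to every column of $\mathbf W=(\mathbf w_1,\dots,\mathbf w_d)$, then replace $\mathbf W$ by $(\mathbf W\mathbf W^{\mathsf T})^{-1/2}\mathbf W$.

As in [1], limits are taken along even iterations.

## 2 Asymptotic Performance

The gain matrix is $\mathbf G=\mathbf W^{\mathsf T}\mathbf C^{-1/2}\mathbf H$. Its entry $G_{ij}$ measures how much of source $j$ remains in output $i$. Define

$$\eta_i=\mathbb E[g(s_i)],\quad \mu_i=\mathbb E[g'(s_i)],\quad \gamma_i=\mathbb E[g(s_i)s_i],\quad \alpha_i=\mu_i-\gamma_i,\quad \sigma_i=\operatorname{sign}\alpha_i .$$

**Throughout, we assume that every $\alpha_i\ne0$ and that the gain matrix of the initial iterate lies in a sufficiently small fixed neighbourhood of $\mathbf I$.** Both algorithms then converge with probability tending to one (Lemma 10).

The limit laws are built from independent two-sided Brownian motions $B_1,\dots,B_d$. For $0<\nu\cdot D<1$, set

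$$X_i^\delta(u)=c_i\int_{-\infty}^{u-\delta}(u-v)^{-\frac{1+D_i}2}\,dB_i(v),\qquad \mathcal Z_\nu=\lim_{\delta\downarrow0}\int_0^1:\!X^\delta(u)^\nu\!:du .$$

The colons denote the Wick product, and the limit is in $L^2$. Define the associated cumulants $\mathcal K_\nu$ by the formal identity

$$\sum_{\nu\ne0}\mathcal K_\nu\frac{\theta^\nu}{\nu!}=\log\Big(1+\sum_{\nu\ne0}\mathcal Z_\nu\frac{\theta^\nu}{\nu!}\Big).$$

We also write multi-indices as lists. Thus $i^mj$ stands for $m\mathbf e_i+\mathbf e_j$, and $\mathcal K_{ij}=\mathcal Z_{ij}-\mathcal Z_i\mathcal Z_j$.

These variables have densities when the $c_i$ involved are positive (Lemma 9). The rates below are then exact whenever the displayed coefficient is nonzero.

Let $J(r)=2/((1-r)(2-r))$. Then $\mathcal Z_i\sim\mathcal N(0,\ell_iJ(D_i))$, and for $i\ne j$,

$$\operatorname{Var}\mathcal Z_{ij}=\ell_i\ell_jJ(D_{ij}),\qquad \operatorname{Var}\mathcal K_{ij}=\ell_i\ell_j\big[J(D_{ij})-2J_{ij}+J(D_i)J(D_j)\big],\tag{1}$$

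where

$$J_{ij}=\frac{2}{(1-D_i)(1-D_j)}\Big[\frac1{3-D_{ij}}+\mathrm B(2-D_i,2-D_j)\Big].$$

Finally, let $V(F)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(F(\mathbf s(0)),F(\mathbf s(k))\big)$ and

$$\varepsilon(r)=\begin{cases}N^{-r/2},&0\le r<1,\\ N^{-1/2}\log N,&r=1,\\ N^{-1/2},&r>1.\end{cases}$$

All proofs are given in the Appendix.

### 2.1 The Asymptotic Error of Deflationary FastICA

Put $\mathcal Z_j^*=\mathcal Z_j$ if $D_j=D_*$, and $\mathcal Z_j^*=0$ otherwise.

**Theorem 1.** *Let $i<j$.*

*(a) In scenarios 1 and 3,*

$$N^{D_*/2}\big(G^{DFL}_{ij},G^{DFL}_{ji}\big)\Rightarrow\frac{\eta_i}{\alpha_i}\big(-\mathcal Z_j^*,\mathcal Z_j^*\big).$$

*(b) If $D_{ij}<1$, then*

$$N^{D_{ij}/2}\big(G^{DFL}_{ij},G^{DFL}_{ji}\big)\Rightarrow\begin{cases}\dfrac{\mu_i}{\alpha_i}\big(-\mathcal K_{ij},\mathcal K_{ij}\big)&\text{in scenario 2},\\[2mm] \big(-\mathcal K_{ij},\,0\big)&\text{in scenario 4}.\end{cases}$$

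*If $\eta_1=\dots=\eta_d=0$, the same limits hold in scenarios 1 and 3 respectively, with $\mathcal Z_{ij}$ in place of $\mathcal K_{ij}$.*

The limit in scenario 4 does not involve $g$, and it vanishes below the diagonal. The next theorem describes those entries.

**Theorem 2.** *Consider scenario 4 and let $i<j$. Take $m=2$, or take $m=3$ if $\mathbb E[g''(s_i)]=0$, and put $r=mD_i+D_j$. Then $G^{DFL}_{ji}=O_P(\varepsilon(r))$. Moreover,*

$$N^{r/2}\,G^{DFL}_{ji}\Rightarrow\frac{\mathbb E[g^{(m)}(s_i)]}{m!\,\alpha_i}\,\mathcal K_{i^mj}\qquad\text{if }r<1,$$

$$N^{1/2}\,G^{DFL}_{ji}\Rightarrow\mathcal N\Big(0,\ \alpha_i^{-2}\,V\big((g(s_i)-\eta_i-\mu_is_i)s_j\big)\Big)\qquad\text{if }r>1.$$

The condition $\mathbb E[g''(s_i)]=0$ holds for every symmetric source. For $g(u)=u^3$ it holds for every source.

**Corollary 3.** *In scenario 4, suppose that $D_i=D<1/2$ and $c_i>0$ for all $i$. Let $\mathrm{ISR}_p=\sum_{j\ne p}(G^{DFL}_{pj}/G^{DFL}_{pp})^2$ be the interference-to-signal ratio of output $p$. For $p<d$,*

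$$N^{2D}\,\mathrm{ISR}_p\Rightarrow\sum_{j>p}\mathcal K_{pj}^2,$$

*and this limit is almost surely positive. In contrast, $\mathrm{ISR}_d=O_P(\varepsilon(3D)^2)=o_P(N^{-2D})$. If all $\mathbb E[g''(s_i)]$ vanish, then $\mathrm{ISR}_d=O_P(\varepsilon(4D)^2)$.*

### 2.2 The Asymptotic Error of Symmetric FastICA

**Theorem 4.** *Let $i\ne j$.*

*(a) In scenarios 1 and 3,*

$$N^{D_*/2}G^{SYM}_{ij}\Rightarrow\frac{\sigma_j\eta_j\mathcal Z_i^*-\sigma_i\eta_i\mathcal Z_j^*}{|\alpha_i|+|\alpha_j|}.$$

*(b) If $D_{ij}<1$, then*

$$N^{D_{ij}/2}G^{SYM}_{ij}\Rightarrow\frac{\mathcal K_{ij}}{|\alpha_i|+|\alpha_j|}\times\begin{cases}\sigma_j\mu_j-\sigma_i\mu_i&\text{in scenario 2},\\ -|\alpha_i|&\text{in scenario 4}.\end{cases}$$

*If $\eta_1=\dots=\eta_d=0$, the same limits hold in scenarios 1 and 3 respectively, with $\mathcal Z_{ij}$ in place of $\mathcal K_{ij}$.*

*(c) In scenario 2, suppose that all sources have the same marginal law and the same exponent $D$. Then $G^{SYM}_{ij}=O_P(\varepsilon(3D))$. If $D<1/3$, then*

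$$N^{3D/2}G^{SYM}_{ij}\Rightarrow\frac{\mathbb E[g''(s_1)]}{4\alpha_1}\big(\mathcal K_{ijj}-\mathcal K_{iij}\big).$$

### 2.3 Recovering the Classical Rate

We call the preprocessing *balanced* in scenarios 2 and 4, and also in scenarios 1 and 3 when all $\eta_i=0$. For $i\neq j$, let

$$\omega_{ij}=\mathbf 1_{\{i<j\}}\ \text{ (deflationary)},\qquad \omega_{ij}=\frac{|\alpha_i|}{|\alpha_i|+|\alpha_j|}\ \text{ (symmetric)}.$$

Put $\chi=0$ in scenarios 1 and 2, and $\chi=1$ in scenarios 3 and 4.

**Theorem 5.** *Suppose that the preprocessing is balanced, $i\ne j$ and $D_{ij}>1$. Then, whatever the exponents of the other sources, $N^{1/2}G_{ij}\Rightarrow\mathcal N(0,V(F_{ij}))$, where*

$$F_{ij}(\mathbf s)=-\frac{\omega_{ij}}{\alpha_i}\big(g(s_i)-\eta_i-\chi\gamma_is_i\big)s_j+\frac{\omega_{ji}}{\alpha_j}\big(g(s_j)-\eta_j-\chi\mu_js_j\big)s_i .$$

For stronger memory a further step is needed. Run either variant in scenario 4, and let $\hat s_i=\mathbf w_i^{\mathsf T}\mathbf x$. Write $\hat\kappa$ for cumulants of the empirical distribution. For each $i$, proceed as follows.

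1. List the orders $2\le m_1<m_2<\dots\le N$ for which $|\hat\kappa_{m+1}(\hat s_i)|>1/\log N$.
2. For these orders define $\mathbf h^{(m)}=\hat\kappa(\hat s_i,\dots,\hat s_i,\mathbf y)/\hat\kappa_{m+1}(\hat s_i)$, with $m$ copies of $\hat s_i$ in the numerator.
3. Find the first $k$ such that $\|\mathbf h^{(m_k)}-\mathbf h^{(m_{k+1})}\|\le N^{-1/2}\log^2N$. Take $\mathbf h^{(m_{k+1})}$ as the $i$th column of $\widehat{\mathbf H}$. If there is no such $k$, choose the column arbitrarily.

This procedure is invariant under permutations of the samples. It uses neither the exponents nor the source distributions.

**Theorem 6.** *Suppose that all $c_i>0$. For any $D_1,\dots,D_d\in(0,1)$, the diagonal entries of $\widehat{\mathbf H}^{-1}\mathbf H$ tend to $1$ in probability, and its off-diagonal entries are $O_P(N^{-1/2})$.*

*Remark 7.* The error of FastICA for independent samples is studied in [1, 3, 4, 5], and ICA in growing dimension in [6]. The closest work on long memory that we know is [7]. It obtains non-central limits for a separation method based on lagged covariances, and does not treat FastICA.

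Several ingredients are borrowed:

- Lemma 8 is a multivariate form of the reduction principle of Ho and Hsing [8], proved with martingale projections as in [8, 9].
- The convergence in Lemma 9 goes back, for a single process, to Surgailis [10] and Avram and Taqqu [11].
- The disappearance of $g$ in Theorem 1 parallels the first-order equivalence of location M-estimators under long memory [12, 13].
- Estimating a mean is known to weaken long-memory effects in normality tests [14].
- Cross-cumulant estimates of mixing vectors are classical [15], and step 3 follows the idea of Lepski [16].

To our knowledge, the results on FastICA above are new, in particular Theorem 2, Corollary 3 and Theorem 6.

*Example 1.* Take $g(u)=u^3$ and standardized FARIMA$(0,0.35,0)$ sources with centered exponential innovations. Then $D=0.3$, $\eta_i=2\sum_ka_i(k)^3>0$, $\alpha_i=-6\sum_ka_i(k)^4<0$ and $\mu_i=3$. The theorems give the following orders of magnitude for the off-diagonal gains.

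| Scenario | Deflation, above the diagonal | Deflation, below the diagonal | Symmetric |
|---|---|---|---|
| 1 and 3 | $N^{-0.15}$ | $N^{-0.15}$ | $N^{-0.15}$ |
| 2 | $N^{-0.3}$ | $N^{-0.3}$ | $o_P(N^{-0.45})$ |
| 4 | $N^{-0.3}$ | $O_P(N^{-0.5})$ | $N^{-0.3}$ |

### 2.4 Discussion

First, long memory reverses the usual ranking of the outputs of deflation in scenario 4. Suppose that the sources are copies of one process. With independent samples, the formulas of [1] show that the mean of the limit law of $N\,\mathrm{ISR}_p$ increases by one at each extraction. In Corollary 3 the corresponding mean is $(d-p)\operatorname{Var}\mathcal K_{12}$, which decreases to zero.

The reason is that empirical whitening forces $G_{ij}+G_{ji}\approx-K_{ij}$. Under long memory, the source extracted first takes up this whole amount, and nothing of that order is left for the later one.

Second, the advantage of empirical centering found in [1] can become a doubling of the exponent. It also persists when all $\eta_i=0$, although for independent samples it then disappears. Indeed, $J_{ij}=\int_0^1\varphi_i\varphi_j$ with $\varphi_i(u)=\int_0^1|u-v|^{-D_i}dv$. Each $\varphi_i$ is symmetric about $1/2$ and increasing on $[0,1/2]$, so Chebyshev's integral inequality gives $J_{ij}\ge J(D_i)J(D_j)$. When $c_ic_j>0$ and $D_{ij}<1$, it follows from (1) that

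$$\frac{\operatorname{Var}\mathcal K_{ij}}{\operatorname{Var}\mathcal Z_{ij}}\le1-\frac{J(D_i)J(D_j)}{J(D_{ij})}<1 .$$

This bound tends to zero as $D_i,D_j\to0$.

Third, any method with the guarantee of Theorem 6 must give up empirical whiteness. If $\mathbf G\to\mathbf I$ and $\mathbf G(\mathbf I+\mathbf K)\mathbf G^{\mathsf T}=\mathbf I$, then $\mathbf I+\mathbf K=\mathbf G^{-1}\mathbf G^{-\mathsf T}$. For $i\ne j$, some off-diagonal entry of $\mathbf G$ is therefore at least a constant times $|K_{ij}|$ in absolute value. This is of exact order $N^{-D_{ij}/2}$ when $D_{ij}<1$ and $c_ic_j>0$. It is the long-memory counterpart of Cardoso's prewhitening bound [17].

## 3 Conclusion

For long-memory linear sources and a local initialization, the preprocessing and the order of extraction can change the rate of FastICA. With the usual preprocessing and a common exponent $D<1/2$, deflation separates its last source at a better rate than any other. The slow rates can be removed by a refinement that treats the data as an unordered sample.

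We have not addressed global convergence, or the limit laws at the critical exponent $r=1$. For unbalanced preprocessing we have identified only the term of order $N^{-D_*/2}$.

## Appendix: Proofs

We say that a random sequence has *weight* $r\ge0$ if it is $O_P(\varepsilon(r))$. A product of factors of weights $r_1,\dots,r_n$ has weight $\sum r_k$, which we call its *total weight*. We shall often use the following rule.

> **(W)** If at least two of the $r_k$ are positive and $\sum r_k>\min(r,1)$, then the product is $O_P(N^{-c}\varepsilon(r))$ for some $c>0$.

To check it, note that if all $r_k<1$, the product is $O_P(N^{-\sum r_k/2})$. Otherwise one factor is $O_P(N^{-1/2}\log N)$ and another decays like a power of $N$.

### A.1 Sample Averages

A smooth $F$ has *rank* $r>0$ if $\mathbb E[\partial^\nu F(\mathbf s)]=0$ whenever $\nu\cdot D<r$, including $\nu=0$. Neither rank nor weight is required to be maximal. By independence, $\prod_kf_k(s_k)$ has rank $\sum_k n_kD_k$ if $\mathbb E[f_k^{(n)}(s_k)]=0$ for all $n<n_k$.

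**Lemma 8.** *If $F$ has rank $r$, then $\widehat{\mathbb E}[F(\mathbf z)]$ has weight $r$ in every scenario. If $r>1$, then $N^{1/2}\widehat{\mathbb E}[F(\mathbf z)]\Rightarrow\mathcal N(0,V(F))$.*

*Proof.* Let $\mathcal F_l$ be generated by the innovations up to time $l$, and let $\mathcal P_l=\mathbb E[\cdot|\mathcal F_l]-\mathbb E[\cdot|\mathcal F_{l-1}]$. We first show that

$$\|\mathcal P_0F(\mathbf s(k))\|_2\le\vartheta_k:=C(1+k)^{-(1+r)/2},\qquad k\ge0.\tag{2}$$

The case $k=0$ is clear. For $k\ge1$, let $\mathbf p$ and $\mathbf p'$ be the parts of $\mathbf s(k)$ due to innovations at times $\le0$ and $\le-1$. By the Marcinkiewicz–Zygmund inequality, $p_i$ and $p_i'$ are $O(k^{-D_i/2})$ in every $L^q$. Put $F_k(\mathbf b)=\mathbb E[F(\mathbf s(k)-\mathbf p+\mathbf b)]$. Its derivatives have polynomial growth, uniformly in $k$. We claim that

$$|\partial^\nu F_k(\mathbf 0)|\le C_\nu\,k^{-(r-\nu\cdot D)/2}.\tag{3}$$

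This is trivial if $\nu\cdot D\ge r$. For the finitely many other $\nu$, use downward induction on $|\nu|$. With $nD_*\ge r$, Taylor's formula gives

$$0=\mathbb E[\partial^\nu F_k(\mathbf p)]=\partial^\nu F_k(\mathbf 0)+\sum_{0<|\rho|<n}\frac{\partial^{\nu+\rho}F_k(\mathbf 0)}{\rho!}\,\mathbb E[\mathbf p^\rho]+O(k^{-r/2}).$$

Since $\mathbb E[\mathbf p^\rho]=O(k^{-\rho\cdot D/2})$, this proves (3).

By (3) and Taylor's formula again, $\|\partial_iF_k(\mathbf p'+\tau(\mathbf p-\mathbf p'))\|_4\le Ck^{-(r-D_i)/2}$ for $\tau\in[0,1]$. Since $p_i-p_i'=a_i(k)\xi_i(0)$, we obtain

$$\|\mathcal P_0F(\mathbf s(k))\|_2\le\|F_k(\mathbf p)-F_k(\mathbf p')\|_2\le C\sum_i|a_i(k)|\,k^{-(r-D_i)/2},$$

which gives (2).

Now $F(\mathbf s(t))=\sum_{l\le t}\mathcal P_lF(\mathbf s(t))$, and the projections are orthogonal. Separating $l>-N$ from $l\le-N$ yields

$$\Big\|\sum_{t=1}^NF(\mathbf s(t))\Big\|_2^2\le2N\Big(\sum_{k\le2N}\vartheta_k\Big)^2+N^2\sum_{k\ge N}\vartheta_k^2\le CN^2\varepsilon(r)^2.$$

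Hannan's theorem [18] states that a centered, stationary, causal function $Y_t$ of an i.i.d. sequence satisfies $N^{-1/2}\sum_{t\le N}Y_t\Rightarrow\mathcal N(0,\sum_k\operatorname{Cov}(Y_0,Y_k))$ whenever $\sum_k\|\mathcal P_0Y_k\|_2<\infty$. By (2), it applies when $r>1$. This proves the lemma for $\mathbf z=\mathbf s$. In particular, $\bar s_i$ has weight $D_i$.

For $\mathbf z=\mathbf s-\bar{\mathbf s}$ and $n$ large,

$$\widehat{\mathbb E}[F(\mathbf z)]=\sum_{|\rho|<n}\frac{(-\bar{\mathbf s})^\rho}{\rho!}\,\widehat{\mathbb E}[\partial^\rho F(\mathbf s)]+O_P(N^{-1}).$$

The average of $\partial^\rho F$ has weight $(r-\rho\cdot D)_+$, so every term has total weight at least $r$. If $r>1$, the terms with $\rho\ne0$ are $o_P(N^{-1/2})$ by (W). ∎

In particular, $K_{ij}$ has weight $D_{ij}$, also when $i=j$. For smooth $f$ and $i\ne j$ we get

$$\widehat{\mathbb E}[f(z_i)z_j]=\mathbb E[f(s_i)]\,\widehat{\mathbb E}[z_j]+\mathbb E[f'(s_i)]\,K_{ij}+O_P\big(\varepsilon(2D_i+D_j)\big).\tag{4}$$

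### A.2 Sample Cumulants

Define the Appell polynomials by the formal identity $\sum_\nu A_\nu(\mathbf b)\theta^\nu/\nu!=e^{\theta^{\mathsf T}\mathbf b}/\mathbb E[e^{\theta^{\mathsf T}\mathbf s}]$. Let $\kappa_\nu$ and $\hat\kappa_\nu$ be the true and empirical cumulants of $\mathbf s$.

**Lemma 9.** *For $\nu\ne0$, the error $\hat\kappa_\nu-\kappa_\nu$ has weight $\nu\cdot D$. Jointly over all $\nu$ with $0<\nu\cdot D<1$,*

$$N^{\nu\cdot D/2}\,\widehat{\mathbb E}[A_\nu(\mathbf s)]\Rightarrow\mathcal Z_\nu,\qquad N^{\nu\cdot D/2}(\hat\kappa_\nu-\kappa_\nu)\Rightarrow\mathcal K_\nu .$$

*The limits satisfy (1). They have densities if $c_i>0$ whenever $\nu_i>0$.*

*Proof.* Since $\mathbb E[\partial^\rho A_\nu(\mathbf s)]=\nu!\,\mathbf 1_{\{\rho=\nu\}}$, the polynomial $A_\nu$ has rank $r=\nu\cdot D$. Furthermore,

$$\sum_{\nu\ne0}(\hat\kappa_\nu-\kappa_\nu)\frac{\theta^\nu}{\nu!}=\log\sum_\nu\widehat{\mathbb E}[A_\nu(\mathbf s)]\frac{\theta^\nu}{\nu!}.$$

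Hence $\hat\kappa_\nu-\kappa_\nu$ is a linear combination of products of averages $\widehat{\mathbb E}[A_\rho]$ whose indices add up to $\nu$. This gives its weight, and it reduces the second convergence to the first.

*Existence of the limits.* Let $r<1$, and let $\mathcal Z^\delta_\nu$ be the integral in the definition of $\mathcal Z_\nu$. As $\delta,\delta'\downarrow0$, the covariance $\mathbb E[X_i^\delta(u)X_i^{\delta'}(v)]$ increases to $\ell_i|u-v|^{-D_i}$. By Wick's formula and monotone convergence, $\mathbb E[\mathcal Z_\nu^\delta\mathcal Z_\nu^{\delta'}]\to\nu!\,\ell^\nu J(r)$. Thus $\mathcal Z_\nu^\delta$ is Cauchy in $L^2$. The same computation gives $\mathbb E[\mathcal Z_{ij}\mathcal Z_i\mathcal Z_j]=\ell_i\ell_j\int_0^1\varphi_i\varphi_j=\ell_i\ell_jJ_{ij}$, and (1) follows.

*Convergence.* Fix $\delta>0$ and put $s_i^\delta(t)=\sum_{k\ge\delta N}a_i(k)\xi_i(t-k)$. Let $A^\delta_\nu$ be the Appell polynomials of $\mathbf s^\delta$. The generating function shows that

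$$A_\nu^\delta(\mathbf s^\delta(t))=\mathbb E\big[A_\nu(\mathbf s(t))\,\big|\,\mathcal F_{t-\lceil\delta N\rceil}\big].$$

Its difference from $A_\nu(\mathbf s(t))$ is therefore $\sum_{k<\delta N}\mathcal P_{t-k}A_\nu(\mathbf s(t))$. For each $k$, the summands are orthogonal in $t$. By (2), for $N\ge1/\delta$,

$$N^{r/2}\big\|\widehat{\mathbb E}[A_\nu(\mathbf s)]-\widehat{\mathbb E}[A_\nu^\delta(\mathbf s^\delta)]\big\|_2\le N^{(r-1)/2}\sum_{k<\delta N}\vartheta_k\le C\delta^{(1-r)/2}.\tag{5}$$

Consider the processes $X_{N,i}(u)=N^{D_i/2}s_i^\delta(\lceil Nu\rceil)$. They are linear in the innovations, with coefficients $O(N^{-1/2})$, and their covariances converge to those of $X_i^\delta$. By Lyapunov's theorem, their finite-dimensional laws converge to those of $X^\delta$. All their moments are bounded, so the moments converge too.

We have $N^{r/2}\widehat{\mathbb E}[A_\nu^\delta(\mathbf s^\delta)]=\int_0^1A_{N,\nu}(X_N(u))\,du$, where $A_{N,\nu}$ is the Appell polynomial of $X_N(u)$. Its coefficients tend to those of the Wick product. Replacing the integral by an average over $n$ independent uniform points changes it by $O(n^{-1/2})$ in $L^2$, uniformly in $N$. The same holds for $\mathcal Z^\delta_\nu$. The integrals therefore converge jointly in law to the $\mathcal Z_\nu^\delta$. Letting $\delta\downarrow0$ and using (5) proves the convergence.

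*Densities.* Let $U$ be uniform on $[0,1]$. The cumulant of order $|\nu|$ of $U^q$ is $(q|\nu|+1)^{-1}+O(q^{-2})$, so we can fix $q\ge1$ for which it is nonzero. For each $i$ with $\nu_i>0$, choose a multiple $\psi_i$ of $v^{q-(1-D_i)/2}\mathbf 1_{[0,1]}(v)$ such that

$$c_i\int_0^u(u-v)^{-(1+D_i)/2}\psi_i(v)\,dv=u^q,\qquad 0\le u\le1 .$$

Let $\zeta=\sum_i\int\psi_i\,dB_i\big/\sum_i\|\psi_i\|_2^2$, and write $dB_i=dB_i^\circ+\zeta\psi_i\,dv$. The Gaussian variable $\zeta$ is independent of $B^\circ$.

For $0\ne\rho\le\nu$, the variable $\mathcal Z_\rho^\delta$ is a polynomial in $\zeta$ of degree at most $|\rho|$, with coefficients depending only on $B^\circ$. This property passes to the $L^2$ limit, where the coefficient of $\zeta^{|\rho|}$ becomes $\mathbb E[U^{q|\rho|}]$. The coefficient of $\zeta^{|\nu|}$ in $\mathcal K_\nu$ is then the nonzero cumulant chosen above. Given $B^\circ$, both $\mathcal Z_\nu$ and $\mathcal K_\nu$ are non-constant polynomials in $\zeta$, so they have densities. ∎

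For $i\ne j$, note that $K_{ij}$ equals $\widehat{\mathbb E}[A_{ij}(\mathbf s)]$ under theoretical centering and $\hat\kappa_{ij}$ under empirical centering.

### A.3 Linearization of the Gain Matrix

Let $\mathbf v_i$ be the $i$th row of $\mathbf G$, written as a column, and let $M_{ij}=\widehat{\mathbb E}[g(\mathbf v_i^{\mathsf T}\mathbf z)\,\mathbf v_j^{\mathsf T}\mathbf z]$.

**Lemma 10.** *With probability tending to one, both algorithms converge and their limits satisfy*

$$\mathbf G(\mathbf I+\mathbf S)\mathbf G^{\mathsf T}=\mathbf I,\qquad \frac{\omega_{ij}}{\alpha_i}M_{ij}=\frac{\omega_{ji}}{\alpha_j}M_{ji}\quad(i\ne j).\tag{6}$$

*Moreover, $\mathbf G\to\mathbf I$ in probability.*

*Proof.* The matrix $\mathbf C^{-1/2}\mathbf H(\mathbf I+\mathbf S)^{1/2}$ is orthogonal, and both algorithms are orthogonally equivariant. We may therefore take $\mathbf x=(\mathbf I+\mathbf S)^{-1/2}\mathbf z$. By the ergodic theorem and the smoothness of $g$, the map $\widehat T$ converges in $C^1$ on compact sets to its population version $T$. Independence gives $T(\mathbf e_i)=\alpha_i\mathbf e_i$ and $\partial_jT(\mathbf e_i)=\mathbf 0$ for $j\ne i$.

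Multiply the update of $\mathbf w_i$ by $\sigma_i$. Since $g$ is odd, this does not change the even iterates. The population symmetric iteration now fixes $\mathbf I$, and its derivative along the orthogonal group vanishes there. With probability tending to one, the sample iteration is thus a contraction of a small fixed ball into itself, and its fixed point tends to $\mathbf I$. The same argument applies on the sphere to each stage of deflation, since by induction the projector used at that stage converges.

The first equation in (6) says that $\mathbf W$ is orthogonal. For $j\ne i$ we have $\mathbf w_j^{\mathsf T}\widehat T(\mathbf w_i)=-M_{ij}$. In deflation, $\widehat T(\mathbf w_i)$ lies in the span of $\mathbf w_1,\dots,\mathbf w_i$, so $M_{ij}=0$ for $j>i$. In the symmetric variant, $\mathbf W$ is the polar factor of the matrix with columns $\sigma_i\widehat T(\mathbf w_i)$, so $\sigma_iM_{ij}=\sigma_jM_{ji}$. ∎

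Put $\boldsymbol\Delta=\mathbf G-\mathbf I$, $\boldsymbol\Delta_i=\mathbf v_i-\mathbf e_i$ and $P_{ij}=\widehat{\mathbb E}[g(z_i)z_j]$. Define $\mathbf L$ by $L_{ii}=-S_{ii}/2$ and

$$L_{ij}=-\frac{\omega_{ij}}{\alpha_i}(P_{ij}-\gamma_iS_{ij})+\frac{\omega_{ji}}{\alpha_j}(P_{ji}-\mu_jS_{ij}),\qquad i\ne j.\tag{7}$$

**Lemma 11.** *We have $\|\boldsymbol\Delta-\mathbf L\|=o_P(1)\|\mathbf L\|$. If the preprocessing is balanced, then for all $i,j$ the entry $L_{ij}$ has weight $D_{ij}$ and $\Delta_{ij}=L_{ij}+o_P(\varepsilon(D_{ij}))$.*

*Proof.* Introduce the residuals

$$R_{ij}=\Delta_{ij}+\Delta_{ji}+S_{ij},\qquad R'_{ij}=M_{ij}-P_{ij}-\mu_i\Delta_{ij}-\gamma_i\Delta_{ji},$$

the second only for $i\ne j$. Substitute them into (6) and use $\omega_{ij}+\omega_{ji}=1$. This shows that $\Delta_{ij}-L_{ij}$ is a fixed linear combination of $R_{ij}$, $R'_{ij}$ and $R'_{ji}$. On the diagonal it equals $R_{ii}/2$. The first equation in (6) gives

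$$-R_{ij}=\boldsymbol\Delta_i^{\mathsf T}\mathbf S\mathbf e_j+\boldsymbol\Delta_j^{\mathsf T}\mathbf S\mathbf e_i+\boldsymbol\Delta_i^{\mathsf T}(\mathbf I+\mathbf S)\boldsymbol\Delta_j .\tag{8}$$

By (8) and a first-order expansion of $M_{ij}$, every residual is $o_P(1)\|\boldsymbol\Delta\|$. The first assertion follows.

By (4), $\mathbf L$ has weight $D_*$, and hence so does $\boldsymbol\Delta$. For smooth $f$ and $n\ge2/D_*$, Taylor's formula now gives

$$\widehat{\mathbb E}[f(\mathbf v_i^{\mathsf T}\mathbf z)z_j]=\sum_{|\rho|<n}\frac{\boldsymbol\Delta_i^\rho}{\rho!}\,\widehat{\mathbb E}\big[f^{(|\rho|)}(z_i)\,\mathbf z^\rho z_j\big]+O_P(N^{-1}).\tag{9}$$

Assume that the preprocessing is balanced. Then $\eta_i\widehat{\mathbb E}[z_j]=0$, so (4) shows that $P_{ij}$ has weight $D_{ij}$ for $i\ne j$. Hence every $L_{ij}$ has weight $D_{ij}$. Suppose that, for some $a\ge D_*/2$,

$$\Delta_{kl}=O_P(b_{kl})\ \text{ for all }k,l,\qquad\text{where } b_{kl}=\varepsilon(D_{kl})+N^{-a}.\tag{10}$$

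We know that this holds for $a=D_*/2$. By (W), there is $c\in(0,D_*/2]$, independent of $a$, such that for all $i,j$,

$$\|\boldsymbol\Delta_i\|\big(\|\boldsymbol\Delta_j\|+\varepsilon(D_j)\big)=O_P(N^{-c}b_{ij}).\tag{11}$$

Since $\mathbf S\mathbf e_j$ has weight $D_j$, equations (8) and (11) give $R_{ij}=O_P(N^{-c}b_{ij})$.

For $i\ne j$, write

$$M_{ij}=\widehat{\mathbb E}[g(\mathbf v_i^{\mathsf T}\mathbf z)z_j]+\boldsymbol\Delta_j^{\mathsf T}\,\widehat{\mathbb E}[g(\mathbf v_i^{\mathsf T}\mathbf z)\mathbf z].$$

The last average is $\gamma_i\mathbf e_i+O_P(\varepsilon(D_i)+\|\boldsymbol\Delta_i\|)$. By (11), the second term is therefore $\gamma_i\Delta_{ji}+O_P(N^{-c}b_{ij})$. Expand the first term by (9):

- The index $\rho=0$ gives $P_{ij}$.
- The index $\rho=\mathbf e_j$ gives $\Delta_{ij}\big(\mu_i+O_P(\varepsilon(D_*))\big)$.
- Every other index with $\rho_j\ge1$ gives $O_P(|\Delta_{ij}|\,\|\boldsymbol\Delta_i\|)$.
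- If $\rho\ne0$ and $\rho_j=0$, the average has weight $D_j$, so the term is $O_P(\|\boldsymbol\Delta_i\|\,\varepsilon(D_j))$.

Thus $R'_{ij}=O_P(N^{-c}b_{ij})$, and so $\Delta_{ij}=L_{ij}+O_P(N^{-c}b_{ij})$ for all $i,j$. It follows that (10) holds with $a+c$ in place of $a$. After finitely many steps $a\ge1/2$, and the last estimate is the second assertion. ∎

### A.4 Proof of Theorems 1, 4 and 5

In scenarios 1 and 3, we have $P_{ij}=\eta_i\bar s_j+o_P(N^{-D_*/2})$ for $i\neq j$ by (4), and $\mathbf S=o_P(N^{-D_*/2})$. Parts (a) follow from (7) and Lemmas 9 and 11.

Suppose that the preprocessing is balanced and $D_{ij}<1$. Then (4) gives $P_{ij}=\mu_iK_{ij}+o_P(N^{-D_{ij}/2})$. By Lemma 11 and $\mu_i-\gamma_i=\alpha_i$, we have, up to $o_P(N^{-D_{ij}/2})$,

$$G_{ij}=\Big(\frac{\omega_{ji}\mu_j}{\alpha_j}-\frac{\omega_{ij}\mu_i}{\alpha_i}\Big)K_{ij}\ \text{ if }\chi=0,\qquad G_{ij}=-\omega_{ij}K_{ij}\ \text{ if }\chi=1.\tag{12}$$

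Lemma 9 now gives parts (b), jointly over the pairs concerned.

If instead $D_{ij}>1$, then $L_{ij}=\widehat{\mathbb E}[F_{ij}(\mathbf z)]$, and $F_{ij}$ has rank $D_{ij}$. Theorem 5 follows from Lemmas 8 and 11.

In the setting of Theorem 4(c), we have $L_{ii}=0$ and $L_{ij}=(P_{ji}-P_{ij})/(2\alpha_1)$. Apply Lemma 8 to

$$\Big(g(s_i)-\eta_i-\mu_is_i-\tfrac12\mathbb E[g''(s_i)](s_i^2-1)\Big)s_j,$$

which has rank $3D_i+D_j$. Under empirical centering this gives

$$P_{ij}-\mu_iK_{ij}=\tfrac12\mathbb E[g''(s_i)]\,\hat\kappa_{iij}+O_P\big(\varepsilon(3D_i+D_j)\big).\tag{13}$$

Since $\mu_i=\mu_j$, the terms in $K_{ij}$ cancel in $L_{ij}$. Lemma 9 and the first assertion of Lemma 11 complete the proof. ∎

### A.5 Proof of Theorem 2 and Corollary 3

Put $f(u)=g(u)-\eta_i-\mu_iu$, so that $\mathbb E[f^{(n)}(s_i)]=0$ for $n<m$. Let $Q_l=\widehat{\mathbb E}[f(\mathbf v_i^{\mathsf T}\mathbf z)z_l]$ and $r_l=mD_i+D_l$. The outputs are empirically centered and uncorrelated, and $M_{ij}=0$. Hence

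$$\sum_lG_{jl}Q_l=0.\tag{14}$$

Also, $Q_i\to\mathbb E[f(s_i)s_i]=-\alpha_i$ in probability.

Fix $l\ne i$ and expand $Q_l$ by (9). By Lemma 11, $\boldsymbol\Delta_i^\rho$ is a product of $|\rho|$ factors of total weight $|\rho|D_i+\rho\cdot D$. The terms with $\rho\ne0$ fall into three classes.

- If $\rho_i=0$, the average has weight $(m-|\rho|)_+D_i+D_l\mathbf 1_{\{\rho_l=0\}}$. The total weight exceeds $r_l$ unless $\rho=\mathbf e_l$.
- If $\rho=n\mathbf e_i$, the average has weight $D_{il}$ by (4). The total weight is $(2n+1)D_i+D_l$, which exceeds $r_l$ if $n\ge2$.
- In the remaining cases, the average has weight $D_l\mathbf 1_{\{\rho_l=0\}}$. The total weight exceeds $3D_i+D_l$ unless $\rho=\mathbf e_i+\mathbf e_l$.

Each of these terms has at least two factors of positive weight. In the term $\rho=\mathbf e_l$ we may replace $z_l^2$ by $1$, because $\widehat{\mathbb E}[f'(z_i)(z_l^2-1)]$ has weight $(m-1)D_i+2D_l$. By (W),

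$$\begin{aligned}Q_l={}&\widehat{\mathbb E}[f(z_i)z_l]+\Delta_{il}\widehat{\mathbb E}[f'(z_i)]+\Delta_{ii}\widehat{\mathbb E}[f'(z_i)z_iz_l]\\&+\Delta_{ii}\Delta_{il}\widehat{\mathbb E}[f''(z_i)z_iz_l^2]+o_P(\varepsilon(r_l)).\end{aligned}\tag{15}$$

Since $\widehat{\mathbb E}[z_i]=0$, we have $\widehat{\mathbb E}[f'(z_i)]=\widehat{\mathbb E}\big[f'(z_i)-\mathbb E[f''(s_i)]z_i\big]$, which has weight $2D_i$. The three products in (15) thus have total weight $3D_i+D_l\ge r_l$. The first term has weight $r_l$, and therefore so does $Q_l$.

For every $l\ne i$, the product $\Delta_{jl}Q_l$ has total weight $r_j+2D_l$. With $r=r_j$, equation (14) and (W) give

$$G_{ji}=Q_j/\alpha_i+o_P(\varepsilon(r)).$$

In particular, $G_{ji}=O_P(\varepsilon(r))$.

If $m=2$ or $r>1$, the three products in (15) with $l=j$ are $o_P(\varepsilon(r))$ by (W). For $r>1$, the Gaussian limit then follows from Lemma 8. For $m=2$ and $r<1$, the limit follows from (13) and Lemma 9, since $\widehat{\mathbb E}[f(z_i)z_j]=P_{ij}-\mu_iK_{ij}$.

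It remains to treat $m=3$ and $r<1$. Put $\lambda=\mathbb E[g'''(s_i)]$ and $\lambda'=\mathbb E[g''(s_i)s_i]$. The function $f(u)-\frac\lambda6(u^3-3u-\mathbb E[s_i^3])$ and its first three derivatives have mean zero at $s_i$. Also, $\hat\kappa_{iiij}=\widehat{\mathbb E}[z_i^3z_j]-3(1+K_{ii})K_{ij}$. Lemma 8 and (4) therefore give

$$\begin{aligned}
\widehat{\mathbb E}[f(z_i)z_j]&=\tfrac\lambda6\hat\kappa_{iiij}+\tfrac\lambda2K_{ii}K_{ij}+o_P(N^{-r/2}),\\
\widehat{\mathbb E}[f'(z_i)]&=\tfrac\lambda2K_{ii}+o_P(N^{-D_i}),\\
\widehat{\mathbb E}[f'(z_i)z_iz_j]&=\lambda'K_{ij}+o_P(N^{-D_{ij}/2}),\\
\widehat{\mathbb E}[f''(z_i)z_iz_j^2]&=\lambda'+o_P(1).
\end{aligned}$$

By (12), $\Delta_{ij}=-K_{ij}+o_P(N^{-D_{ij}/2})$. Substituting into (15), the terms in $K_{ii}K_{ij}$ cancel, and so do the terms in $\Delta_{ii}K_{ij}$. We are left with $Q_j=\frac\lambda6\hat\kappa_{iiij}+o_P(N^{-r/2})$, and Lemma 9 completes the proof of Theorem 2.

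Corollary 3 follows from Theorem 2 for the entries below the diagonal, and from (12) and Lemma 9 for those above it. ∎

### A.6 Proof of Theorem 6

Fix $i$. Since $\alpha_i\ne0$, the source $s_i$ is not Gaussian. Marcinkiewicz's theorem [19] states that a characteristic function which is the exponential of a polynomial is Gaussian or degenerate. Hence $\kappa_{m+1}(s_i)\ne0$ for infinitely many $m$.

For fixed $m$, Lemmas 9 and 11 give $\hat\kappa_{m+1}(\hat s_i)=\kappa_{m+1}(s_i)+O_P(N^{-D_*/2})$. So, with probability tending to one, any fixed initial segment of the list in step 1 agrees with the list of orders $m\ge2$ for which $\kappa_{m+1}(s_i)\ne0$.

For such an $m$, let $\mathbf q^{(m)}=\mathbf H^{-1}\mathbf h^{(m)}$. By multilinearity of cumulants, $\mathbf v_i^{\mathsf T}\mathbf q^{(m)}=1$ and

$$\hat\kappa_{m+1}(\hat s_i)\,q_l^{(m)}=\sum_{|\rho|=m}\frac{m!}{\rho!}\,\mathbf v_i^\rho\,\big(\hat\kappa_{\rho+\mathbf e_l}-\kappa_{\rho+\mathbf e_l}\big)+G_{il}^m\,\kappa_{m+1}(s_l).$$

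Let $l\ne i$. The last term has total weight $mD_i+mD_l$. The term indexed by $\rho$ has total weight $mD_i+D_l+2\sum_{k\ne i}\rho_kD_k$. By (W), only $\rho=m\mathbf e_i$ contributes at the leading order:

$$q_l^{(m)}=\frac{\hat\kappa_{i^ml}}{\kappa_{m+1}(s_i)}+o_P\big(\varepsilon(mD_i+D_l)\big).\tag{16}$$

Put $r(m)=mD_i+\min_{l\ne i}D_l$. Combining (16) with $\mathbf v_i^{\mathsf T}\mathbf q^{(m)}=1$ gives

$$\mathbf q^{(m)}=\mathbf e_i/G_{ii}+O_P\big(\varepsilon(r(m))\big).\tag{17}$$

Suppose that $r(m_k)<1$, and choose $l$ attaining the minimum in $r(m_k)$. By (16) and Lemma 9, $N^{r(m_k)/2}\big(q_l^{(m_k)}-q_l^{(m_{k+1})}\big)$ converges in law to a variable with a density. The inequality in step 3 therefore fails with probability tending to one. There are only finitely many such $k$.

At the first $k$ with $r(m_k)\ge1$, equation (17) shows that the inequality holds with probability tending to one. The selected order then satisfies $r(m_{k+1})>1$. Applying (17) to every column, we obtain

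$$\mathbf H^{-1}\widehat{\mathbf H}=\operatorname{diag}(G_{11}^{-1},\dots,G_{dd}^{-1})+O_P(N^{-1/2}).$$

Since $G_{ii}\to1$ in probability, inverting this matrix proves the theorem. ∎
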